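# Optimal dimension-free rates for dual subgradient methods with averaging under noisy excess demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual subgradient method with averaging of Nesterov and Shikhman drives prices and implemented production to equilibrium at the rate $t^{-1/2}$, without primal recovery. We show that this result cannot be extended to a manager who sees only unbiased readings, with bounded variance, of the excess demand of the implemented production. Fix a positive variance and take the worst case over economies of all sizes and over noise distributions. If production is the uniform average of past responses, the optimal rate over all price rules is $t^{-1/6}$. If the manager also chooses the averaging weights, the optimal rate of the root mean square error along the whole sequence is $t^{-1/4}$. Recovered solutions, which need not be implemented, still converge at the rate $t^{-1/2}$. For uniform averaging and bounded total shortage, the exponent $1/6$ is also optimal under independent Gaussian errors on each market, with logarithmic dependence on the number of resources.

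**Keywords:** convex programming, dual subgradient methods, lower complexity bounds, averaging, noisy observations, resource allocation

## 1 Introduction

In resource allocation by prices, a manager posts prices and producers respond by maximizing their revenues. For nonsmooth problems these responses may oscillate forever, so a good production plan is usually recovered afterwards by averaging. Nesterov and Shikhman [12] moved the averaging into the process. In their dual subgradient method with averaging (DSMA), production is the running average of the responses, and the manager reacts to the excess demand of this average. The whole sequence of productions and prices then has error $O(t^{-1/2})$. No better order is possible uniformly in the number of resources [10].

This paper asks whether the result can be strengthened to allow inexact measurement of excess demand. For ordinary subgradient methods, unbiased errors with bounded variance leave the rate $t^{-1/2}$ intact [9], even for the whole sequence of test points [2]. In those results, however, the error is added to a single subgradient. A manager who observes the implemented production gets an error added to an average of subgradients, in which the newest one has little weight.

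We prove that this changes the optimal rate. For errors with variance at most $\sigma^2\le 1$, the dimension-free rates of the root mean square error are as follows.

| Implemented and measured production | Production required to converge | Optimal rate | Source |
|---|---|---|---|
| current response | recovered average | $t^{-1/2}$ | known, see Section 3.3 |
| average with arbitrary weights | implemented, in every period | $t^{-1/2}+\sigma^{1/2}t^{-1/4}$ | Theorems 2 and 5 |
| uniform average, as in [12] | implemented | $t^{-1/2}+\sigma^{1/3}t^{-1/6}$ | Theorems 1 and 4 |

Thus, avoiding primal recovery is free with exact observations, but costs at least half of the exponent with noisy ones. The lower bounds cover all price rules, including randomized rules with unlimited memory. The number of resources they use is polynomial in $t$ and $1/\sigma$.

The table refers to the worst noise distribution, but the loss also occurs under independent Gaussian errors. For $m$ resources, $m$ large, and bounded total shortage, the last row remains valid with $\sigma\sqrt{\ln m}$ in place of $\sigma$. In the maximum norm, no choice of weights gives an exponent above $1/3$ with constants polylogarithmic in $m$ (Theorem 3).

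The exponents have a simple explanation. Accuracy $\varepsilon$ may require the discovery of $\varepsilon^{-2}$ scarce resources, one after another. A shortage is noticed only when its squares, summed over time, reach the order of $\sigma^2$. Under uniform averaging, a new shortage grows by at most $1/t$ per period, so each discovery takes about $(\sigma t)^{2/3}$ periods. Under any averaging, a market with error $\varepsilon$ shows shortages of size at most $\varepsilon$, so each discovery takes at least about $\sigma^2/\varepsilon^2$ periods.

Let us mention the closest earlier work. Our hard economy is built on the shifted maximum function of Nemirovski and Yudin [10, 8]. Hiding the newest coordinate of a chain by rare, amplified reports is an idea of Arjevani et al. [1], used for convex problems in [14]. Raginsky and Rakhlin [13] derived lower bounds from the fact that queries near a minimizer may carry little information. A similar conflict between learning and earning is known in dynamic pricing [7]. Dependent and adversarial errors in single subgradients are treated in [4] and [6]. For noisy observations of the averaged subgradient, we know of no earlier lower bound beyond $\Omega(t^{-1/2})$. Our methods combine the price averaging of [11, 12] with soft thresholding [3] and adaptive step sizes [5].

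Section 2 describes the model and proves the lower bounds. Section 3 gives matching methods. The main probabilistic lemma is proved in the Appendix.

We write $x^{(j)}$ for the coordinates of a vector $x$, and $x_+$ for its positive part. The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning. The coordinate vectors of $\mathbb R^m$ are $u_1,\dots,u_m$, and $\mathbf 1$ is their sum. For a random variable or vector $\zeta$, we put $\operatorname{rms}(\zeta)=(\mathbb E\|\zeta\|^2)^{1/2}$. Periods are numbered from $t=1$.

## 2 Lower bounds for adjustment processes

An *economy* with $m$ resources is a problem

$$
f^*\stackrel{\rm def}{=}\max_{x\in X}f(x)\quad\text{s.t.}\quad z(x)\stackrel{\rm def}{=}Ax-b\le 0,
$$

where $X\subset\mathbb R^n$ is convex and compact, $f$ is concave on $\mathbb R^n$, and $z(x)\in\mathbb R^m$ is the excess demand. The dual problem is to minimize

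$$
\Psi(p)\stackrel{\rm def}{=}\max_{x\in X}\,[f(x)-\langle p,z(x)\rangle]
$$

over prices $p\in\mathbb R^m_+$. We fix a measurable choice of maximizers $x(p)$ and call them *responses*.

**Assumption 1 (Normalization)** *Some $\bar x\in X$ satisfies $z(\bar x)<0$. Moreover, $\|z(x)\|\le1$ on $X$, and there is a dual solution with $\|p^*\|\le1$.*

General bounds $\|z(x)\|\le L$ and $\|p^*\|\le R$ reduce to this case by a change of units. We measure the error of a primal-dual pair by

$$
e(x,p)\stackrel{\rm def}{=}\Psi(p)-f(x)+2\|z(x)_+\|. \tag{1}
$$

By duality, $\Psi(p)\ge f^*$ and $f(x)\le f^*+\langle p^*,z(x)\rangle\le f^*+\|z(x)_+\|$. Hence,

$$
e(x,p)\ \ge\ \max\{\Psi(p)-f^*,\ \|z(x)_+\|,\ |f(x)-f^*|\}. \tag{2}
$$

Since $2\|z_+\|\le 2\Gamma+\|z_+\|^2/(2\Gamma)$ for $\Gamma>0$, Theorem 1 of [12] bounds (1) by $O(t^{-1/2})$ along DSMA with exact observations.

**Definition 1 (Adjustment process)** *In period $t$, the manager chooses a price $p[t]\in\mathbb R^m_+$ and weights $\lambda[t,r]\ge0$, $r\le t$, with sum one. The production*

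$$
x[t]=\sum_{r=1}^t\lambda[t,r]\,x(p[r])
$$

*is implemented, and the manager receives a reading $y[t]$ of $z(x[t])$. The choices are measurable functions of the earlier readings and of an independent random seed. The process uses uniform averaging if $\lambda[t,r]=1/t$ throughout.*

We abbreviate $e[t]=e(x[t],p[t])$. The manager may know the dimensions, the vector $b$ and the noise level. As in [12], profits are private.

Given the past, $y[t]$ is drawn from a distribution that depends only on the economy and on $x[t]$. We call this family of distributions the *meter*. Fix $0<\sigma\le1$. We consider three settings.

- **(V) Bounded variance.** Assumption 1 holds. The meter is arbitrary, subject to $\mathbb E\,y=z(x)$ and $\mathbb E\|y-z(x)\|^2\le\sigma^2$.
- **(G) Gaussian errors.** Assumption 1 holds, $m\ge3$, and the total shortage satisfies $\|z(x)_+\|_1\le1$ on $X$. The readings are $y[t]=z(x[t])+\sigma\xi[t]$, with independent standard Gaussian vectors $\xi[t]$.
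- **(G∞) Gaussian errors in the maximum norm.** The readings are as in (G). The norm bounds in Assumption 1 are replaced by $\|z(x)\|_\infty\le1$ and $\|p^*\|_1\le1$. Formulas (1) and (2) are taken with $\|\cdot\|_\infty$.

The effective noise level is

$$
s\stackrel{\rm def}{=}\sigma\ \text{ in (V)},\qquad s\stackrel{\rm def}{=}\sigma\sqrt{\ln m}\ \text{ in (G) and (G∞)}.
$$

### 2.1 A hard economy

Fix a horizon $T$, an integer $k$ with $1\le k\le2T$, and

$$
m\ \ge\ m_0(T)\stackrel{\rm def}{=}(5T)^{28}/\sigma^4 .
$$

We make no attempt to reduce the exponent 28. Put $\delta=1/(5k^{3/2})$ in (V) and (G), and $\delta=1/(5k^2)$ in (G∞).

Take $k$ disjoint groups of $\lfloor m/k\rfloor$ resources. From group $j$, choose a hidden resource $a_j$ uniformly at random, independently for different $j$. There are $k+2$ goods, numbered $0,\dots,k+1$, and $X$ is the standard simplex in $\mathbb R^{k+2}$. Let $b=\mathbf 1/\sqrt m$, and let $A$ have the columns

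$$
0,\quad b+u_{a_1},\ \dots,\ b+u_{a_k},\quad b .
$$

Then, on $X$,

$$
z(x)=\sum_{j=1}^k x^{(j)}u_{a_j}-x^{(0)}b. \tag{3}
$$

The profit is $f(x)=\langle c,x\rangle-\frac\delta2\|x\|^2$, where

$$
c^{(0)}=-2,\qquad c^{(j)}=2\delta(2k+1-j)\quad(1\le j\le k),\qquad c^{(k+1)}=0 .
$$

The quadratic term makes the responses unique and continuous. It prevents the manager from locating $a_j$ by breaking ties with tiny price changes. Finally, set

$$
\eta=\frac{\sigma}{6T},\qquad \theta=\frac{\delta\eta}{48T^2},\qquad H=\frac{s^2}{32}.
$$

We say that a price $p$ *finds* resource $a$ if $\langle b,p\rangle\le3$ and $p^{(a)}>\theta$. The *$j$-th reference economy* is obtained by replacing $u_{a_j}$ with zero. It does not depend on $a_j$.

**Lemma 1 (Responses)** *The hard economy satisfies the assumptions of the respective setting. If $p$ does not find $a_j$, then:*

*(i) $x^{(i)}(p)=0$ for $j<i\le k$;*

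*(ii) $\Psi(p)-f^*\ge2k\delta$;*

*(iii) the response $\tilde x(p)$ in the $j$-th reference economy satisfies $\|x(p)-\tilde x(p)\|\le\theta/\delta$.*

**Proof:**

The response is the projection of $v/\delta$ onto $X$, where

$$
v^{(0)}=\langle b,p\rangle-2,\qquad v^{(j)}=c^{(j)}-p^{(a_j)}\quad(1\le j\le k),\qquad v^{(k+1)}=0 .
$$

Thus, $x^{(i)}(p)=(v^{(i)}/\delta-\mu)_+$ for some real $\mu$. Since no coordinate of the response exceeds one,

$$
v^{(i)}\le \max_l v^{(l)}-\delta\quad\Longrightarrow\quad x^{(i)}(p)=0. \tag{4}
$$

Vertex $0$ of $X$ is strictly feasible. From (3) and $\|b\|=1$ we get $\|z(x)\|_\infty\le\|z(x)\|\le1$ and $\|z(x)_+\|_1\le1$.

Let $p^*$ equal $c^{(j)}+\delta\le5k\delta$ at each $a_j$, and zero elsewhere. Then $\|p^*\|\le1$, and in (G∞) also $\|p^*\|_1\le1$. By (4), the response to $p^*$ is vertex $k+1$, which has zero excess demand. Hence, $p^*$ is a dual solution and $f^*=-\delta/2$. Testing the vertices of $X$ now gives $\Psi(p)-f^*\ge\max_l v^{(l)}$ for every $p$.

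Suppose that $\langle b,p\rangle>3$. Then $v^{(0)}>1\ge5k\delta$, and by (4) both economies respond with vertex $0$. All three claims follow.

Otherwise, $p^{(a_j)}\le\theta\le\delta$. Then $v^{(j)}\ge c^{(j)}-\delta\ge2k\delta$, which gives (ii). For $j<i\le k$ we have $v^{(i)}\le c^{(j)}-2\delta$, so (4) gives (i). Claim (iii) holds because projections are nonexpansive. $\square$

In setting (V), we equip the hard economy with the following meter.

1. Round $x^{(i)}$ to $\eta\lfloor x^{(i)}/\eta+\omega_i\rfloor$ for $i=0,\dots,k$, where the $\omega_i$ are independent and uniform on $[0,1)$.
2. Among the rounded coordinates $1,\dots,k$, take the last positive one, if there is any, and let $\chi$ be its value. Replace it by $\chi/q$ with probability $q=\chi^2/(\chi^2+\sigma^2/2)$, and by zero otherwise.
3. Report the right-hand side of (3) at the resulting vector.

Both random steps are unbiased. The total variance is at most $(k+1)\eta^2/4+\sigma^2/2\le\sigma^2$.

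Now fix any adjustment process. Let $\tau_j$ be the first period whose price finds $a_j$, and put

$$
W_j\stackrel{\rm def}{=}\sum_{t<\tau_j}\big(x^{(j)}[t]\big)^2 .
$$

Probabilities below include the random choice of $a_1,\dots,a_k$. The next lemma, proved in the Appendix, says that a resource is unlikely to be found before its shortage has accumulated.

**Lemma 2 (Cost of finding a resource)** *In all three settings, for every $j=1,\dots,k$,*

$$
\mathbb P\,(\tau_j\le T,\ W_j\le H)\le\tfrac14 .
$$

These costs have to be paid in disjoint time intervals.

**Lemma 3 (Alternative)** *With probability at least $1/2$, one of the following holds:*

*(a) $e[T]\ge2k\delta$;*

*(b) there are integers $0=t_0\le t_1\le\dots\le t_k<T$ such that $x^{(j)}(p[t])=0$ whenever $t\le t_{j-1}$, and more than $k/2$ indices $j$ satisfy*

$$
\sum_{t_{j-1}<t\le t_j}\big(x^{(j)}[t]\big)^2>H. \tag{5}
$$

*For $k=2T$, case (b) is impossible.*

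**Proof:**

By Lemma 2 and Markov's inequality, with probability at least $1/2$ fewer than $k/2$ indices satisfy both $\tau_j\le T$ and $W_j\le H$. Consider such an outcome.

If some $\tau_j$ exceeds $T$, then (a) follows from Lemma 1(ii) and (2).

Otherwise, $W_j>H$ for more than $k/2$ indices. Put $t_j=\max_{i\le j}\tau_i-1$. For $t\le t_{j-1}$, the price $p[t]$ fails to find some $a_i$ with $i<j$. Hence, $x^{(j)}(p[t])=0$ by Lemma 1(i), and so $x^{(j)}[t]=0$ in these periods. Since $\tau_j-1\le t_j$, the sum in (5) is at least $W_j$. This proves (b).

Finally, (5) requires a nonempty interval, and there are at most $T-1$ of them. $\square$

### 2.2 Uniform averaging

**Theorem 1 (Lower bound for uniform averaging)** *Consider setting (V) or (G), and let $T\ge s^2$ and $m\ge m_0(T)$. For every process with uniform averaging, there is an economy with $m$ resources, and in (V) a meter, such that*

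$$
\mathbb E\,e[T]\ \ge\ \frac1{24}\max\left\{\frac1{\sqrt T},\ \Big(\frac{s^2}{T}\Big)^{1/6}\right\}.
$$

**Proof:**

Suppose that case (b) of Lemma 3 holds. For $t_{j-1}<t\le t_j$, uniform averaging gives

$$
x^{(j)}[t]\le\frac{t-t_{j-1}}{t}\le\frac{t_j-t_{j-1}}{t_j}.
$$

Therefore, (5) implies

$$
H^{1/3}<\frac{t_j-t_{j-1}}{t_j^{2/3}}\le3\big(t_j^{1/3}-t_{j-1}^{1/3}\big).
$$

Summing over more than $k/2$ indices, we obtain $k<6(T/H)^{1/3}$. Hence, case (b) is impossible for

$$
k=\min\big\{2T,\ \lceil6(T/H)^{1/3}\rceil\big\}.
$$

For this $k$, Lemma 3 gives $\mathbb E\,e[T]\ge k\delta=1/(5\sqrt k)$ on average over the hidden resources, and thus for some choice of them. It remains to use $k\le2T$, $k\le7(32T/s^2)^{1/3}$ and $5\sqrt7\cdot32^{1/6}<24$. $\square$

So in (V), the accuracy $O(T^{-1/2})$ of [12] can be guaranteed at time $T$ only if $\sigma=O(1/T)$. If the weights merely satisfy $\lambda[t,r]\le K/t$, the same proof works with $s/K$ in place of $s$. In particular, polynomially increasing weights do not improve the exponent.

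### 2.3 Arbitrary averaging

With free weights, the manager can learn faster by moving production away from equilibrium. The next theorem shows how much of this is necessary.

**Theorem 2 (Lower bound for arbitrary averaging)** *Consider setting (V), and let $m\ge m_0(T)$. Suppose that a process guarantees $\operatorname{rms}(e[t])\le\varepsilon_t<\infty$, $t\le T$, for all economies with $m$ resources and all meters. Then $\varepsilon_T\ge1/(5\sqrt{2T})$ and*

$$
\varepsilon_T^2\,\sum_{t=1}^T\varepsilon_t^2\ \ge\ 10^{-5}\sigma^2. \tag{6}
$$

*If the guarantee holds for all $t$ and $m$, then $\limsup_{t\to\infty}t^{1/4}\varepsilon_t\ge\sqrt\sigma/22$.*

**Proof:**

By (2) and (3), $x^{(j)}[t]\le e[t]+m^{-1/2}$ for $1\le j\le k$. In case (b) of Lemma 3, this gives

$$
\frac{kH}2<2\sum_{t=1}^Te[t]^2+\frac{2T}m .
$$

Since $2T/m\le H/4$, we get $\sum_t e[t]^2\ge kH/8$. One of the cases (a) and (b) has probability at least $1/4$. Therefore, for each $k\le 2T$,

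$$
\varepsilon_T\ge k\delta\qquad\text{or}\qquad\sum_{t=1}^T\varepsilon_t^2\ge\frac{kH}{32}. \tag{7}
$$

For $k=2T$ the first inequality holds, because (b) is impossible.

Here $k\delta=1/(5\sqrt k)$. Take the smallest $k$ for which the first inequality in (7) holds. If $k=1$, then $\varepsilon_T^4\ge5^{-4}$, and (6) follows. Otherwise, the second inequality holds for $k-1\ge k/2$, so

$$
\varepsilon_T^2\sum_{t=1}^T\varepsilon_t^2\ \ge\ \frac1{25k}\cdot\frac{kH}{64}=\frac{\sigma^2}{51200}.
$$

Finally, let $\varepsilon_t\le Ct^{-1/4}$ for all large $t$. Letting $T\to\infty$ in (6), we obtain $2C^4\ge10^{-5}\sigma^2$, and hence $C\ge\sqrt\sigma/22$. $\square$

**Theorem 3 (Arbitrary averaging under Gaussian errors)** *Consider setting (G∞), and let $m\ge m_0(T)$. Suppose that a process guarantees $\operatorname{rms}(e[t])\le\varepsilon_t<\infty$, $t\le T$, for all economies with $m$ resources, where $\varepsilon_T<1/5$. Then*

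$$
\varepsilon_T\sum_{t=1}^T\varepsilon_t^2\ \ge\ 10^{-5}\sigma^2\ln m .
$$

*In particular, no guarantee $C(\ln m)^{\beta}t^{-\alpha}$ with $\alpha>1/3$ can hold for all $t$ and $m\ge3$.*

**Proof:**

The derivation of (7) is unchanged, but now $k\delta=1/(5k)$. The smallest $k$ satisfying the first inequality is at least $2$. Applying the second one to $k-1$, we obtain $\varepsilon_T\sum_t\varepsilon_t^2\ge H/320$. For the last claim, take $m=\lceil m_0(T)\rceil$ and let $T\to\infty$. The left-hand side would then tend to zero. $\square$

## 3 Optimal resource management under noise

Both methods of this section post the average of their price forecasts. They rely on the following inequality, which underlies [11, 12] and the conversion in [2].

**Lemma 4 (Averaged forecasts)** *Let $w_1,w_2,\ldots\in\mathbb R^m_+$, and put*

$$
p_i=\frac1i\sum_{r=1}^iw_r,\qquad \bar x_i=\frac1i\sum_{r=1}^ix(p_r),\qquad z_i=z(x(p_i)),\qquad Z_i=\sum_{r=1}^iz_r .
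$$

*Then*

$$
i\cdot e(\bar x_i,p_i)\le2\|(Z_i)_+\|-\sum_{r=1}^i\langle z_r,w_r\rangle .
$$

**Proof:**

We have $\Psi(p)\ge f(x(p_r))-\langle z_r,p\rangle$ for all $p$, with equality at $p_r$. Hence, with $p_0=0$,

$$
r\Psi(p_r)-(r-1)\Psi(p_{r-1})\le f(x(p_r))-\langle z_r,w_r\rangle .
$$

Sum over $r$ and use the concavity of $f$. $\square$

### 3.1 Filtering the readings

The first method is DSMA applied to a moving average of the readings. As in [12], each price is updated from its own market only. Set

$$
\Gamma[t]=\max\left\{\frac1{\sqrt t},\ \Big(\frac{s^2}t\Big)^{1/6}\right\},\qquad \ell[t]=\min\big\{t,\ \lceil t\,\Gamma[t]^2\rceil\big\}.
$$

The threshold $\kappa[t]$ is $0$ in (V) and $\sigma\sqrt{2\ln m/\ell[t]}$ in (G).

> **Resource Management with Filtering (FIL)**
>
> Start with $p^+[1]=0$. In period $t$:
>
> 1. Post $p[t]=\frac1t\sum_{r=1}^tp^+[r]$ and implement $x[t]=\frac1t\sum_{r=1}^tx(p[r])$.
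> 2. Receive $y[t]$, and let $\bar y[t]$ be the mean of the last $\ell[t]$ readings.
> 3. Forecast $p^+[t+1]=(\bar y[t]-\kappa[t]\mathbf 1)_+/\Gamma[t]$.

Some change to DSMA is necessary. Under Gaussian errors, each coordinate of the unfiltered forecast $y[t]_+/\Gamma[t]$ has mean at least $\mathbb E(\sigma\xi^{(1)}-1)_+/\Gamma[t]$. Thus, expected prices diverge whenever $\Gamma[t]\to0$.

**Theorem 4 (Convergence of FIL)** *In settings (V) and (G), FIL satisfies for all $t\ge s^2$:*

$$
\operatorname{rms}(e[t])\le20\max\left\{\frac1{\sqrt t},\ \Big(\frac{s^2}t\Big)^{1/6}\right\}.
$$

**Proof:**

Apply Lemma 4 with $w_r=p^+[r]$. We compare these forecasts with the noise-free ones,

$$
w_r^\circ=(Z_{r-1})_+/S_{r-1},\qquad\text{where } S_r=r\Gamma[r],\quad S_0=S_1,\quad Z_0=0 .
$$

The sequence $S_r$ is nondecreasing, $S_r\ge\sqrt r$, and $\|(Z_r)_+\|\le\|(Z_{r-1})_++z_r\|$. Hence,

$$
\frac{\|(Z_r)_+\|^2}{2S_r}\le\frac{\|(Z_{r-1})_+\|^2}{2S_{r-1}}+\langle z_r,w_r^\circ\rangle+\frac1{2S_{r-1}} .
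$$

Sum these inequalities. Using $\sum_{r\le t}1/(2S_{r-1})\le2\sqrt t\le2S_t$ and $2\|(Z_t)_+\|\le2S_t+\|(Z_t)_+\|^2/(2S_t)$, we obtain

$$
e[t]\le4\Gamma[t]+\frac1t\sum_{r=1}^{t-1}\frac{\rho_r}{\Gamma[r]},\qquad
\rho_r\stackrel{\rm def}{=}\big\langle z_{r+1},\ z(x[r])_+-(\bar y[r]-\kappa[r]\mathbf 1)_+\big\rangle . \tag{8}
$$

Let us estimate $\rho_r$. For $i\le r$ we have $\|z(x[i])-z(x[r])\|\le2(r-i)/r$. Thus,

$$
\|\bar y[r]-z(x[r])-\zeta\|\le\frac{\ell[r]-1}r\le\Gamma[r]^2,
$$

where $\zeta$ is the mean of the last $\ell[r]$ measurement errors.

In (V), it follows that $\rho_r\le\Gamma[r]^2+\|\zeta\|$. The errors are martingale differences, so $\operatorname{rms}(\zeta)\le\sigma/\sqrt{\ell[r]}$.

In (G), write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the coordinatewise truncation of $\zeta$ to $[-\kappa[r],\kappa[r]]$. All coordinates of

$$
z(x[r])_+-\big(z(x[r])+\zeta'-\kappa[r]\mathbf 1\big)_+
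$$

lie in $[0,2\kappa[r]]$. Since $\|(z_{r+1})_+\|_1\le1$, we get $\rho_r\le\Gamma[r]^2+2\kappa[r]+\|\zeta''\|$. A standard Gaussian variable $\xi$ satisfies $\mathbb E(|\xi|-h)_+^2\le\exp(-h^2/2)$ for $h\ge0$. Taking $h=\sqrt{2\ln m}$ gives $\operatorname{rms}(\zeta'')\le\sigma/\sqrt{\ell[r]}$.

In both settings, therefore,

$$
\frac{\operatorname{rms}((\rho_r)_+)}{\Gamma[r]}\le\Gamma[r]+\frac{4s}{\Gamma[r]\sqrt{\ell[r]}} .
$$

If $r\ge s^2$, the last term is at most $4\Gamma[r]$, because $\ell[r]\ge r\Gamma[r]^2$ and $s/\sqrt r\le\Gamma[r]^3$. If $r<s^2$, it equals $4(s^2/r)^{1/3}$, and these terms sum to at most $6s^2\le6t\Gamma[t]$. Finally, $\Gamma[r]\le\Gamma[t]\sqrt{t/r}$ for $r\le t$, so $\sum_{r\le t}\Gamma[r]\le2t\Gamma[t]$. Minkowski's inequality in (8) now gives $\operatorname{rms}(e[t])\le(4+10+6)\Gamma[t]$. $\square$

### 3.2 Trial production

The second method gives the newest response a temporary weight of the order of the current error. It works in stages $i=1,2,\dots$. Let $Q=\{w\in\mathbb R^m_+:\|w\|\le2\}$ and $\ell_i=\lceil\sigma^2i\rceil$.

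> **Resource Management with Trials (TRI)**
>
> Start with $w_1=0$. In stage $i$:
>
> 1. Post $p_i=\frac1i\sum_{r=1}^iw_r$ for $2\ell_i$ periods, and let $\bar x_i=\frac1i\sum_{r=1}^ix(p_r)$.
> 2. Implement $\bar x_i$ in the first $\ell_i$ periods. Let $y'$ be the mean reading.
> 3. Implement $\bar x_i+(x(p_i)-\bar x_i)/\sqrt i$ in the other $\ell_i$ periods. Let $y''$ be the mean reading.
> 4. Put $g_i=y'+\sqrt i\,(y''-y')$ and $U_i=1+\sum_{r=1}^i\|g_r\|^2$. Let $w_{i+1}$ be the projection of $w_i+2g_i/\sqrt{U_i}$ onto $Q$.

**Theorem 5 (Convergence of TRI)** *In setting (V), TRI satisfies for all $t\ge1$:*

$$
\operatorname{rms}(e[t])\le36\max\left\{\frac1{\sqrt t},\ \Big(\frac{\sigma^2}t\Big)^{1/4}\right\}.
$$

**Proof:**

Use the notation of Lemma 4, and put $\zeta_i=g_i-z_i$. Given the earlier stages, $\zeta_i$ has mean zero and second moment at most $2i\sigma^2/\ell_i\le2$. Hence, $\mathbb E\|g_i\|^2\le3$ and $\mathbb E\,U_i\le4i$.

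For $w\in Q$ and $h_r=2/\sqrt{U_r}$, the projection step gives

$$
\langle g_r,w-w_r\rangle\le\frac{\|w_r-w\|^2-\|w_{r+1}-w\|^2}{2h_r}+\frac{h_r}2\|g_r\|^2 .
$$

The steps $h_r$ do not increase, and the squared diameter of $Q$ is at most $8$. Thus,

$$
\sum_{r=1}^i\langle g_r,w-w_r\rangle\le\frac4{h_i}+\sum_{r=1}^i\frac{\|g_r\|^2}{\sqrt{U_r}}\le4\sqrt{U_i}.
$$

Since $2\|(Z_i)_+\|=\max_{w\in Q}\langle Z_i,w\rangle$, Lemma 4 yields

$$
i\cdot e(\bar x_i,p_i)\le4\sqrt{U_i}+2\Big\|\sum_{r=1}^i\zeta_r\Big\|+\Big|\sum_{r=1}^i\langle\zeta_r,w_r\rangle\Big| .
$$

Both sums are martingales. Therefore,

$$
\operatorname{rms}\big(e(\bar x_i,p_i)\big)\le\frac{8+4\sqrt2}{\sqrt i}\le\frac{14}{\sqrt i}. \tag{9}
$$

The error $e(x,p)$ is nonnegative and convex in $x$, and $e(x(p_i),p_i)=2\|(z_i)_+\|-\langle p_i,z_i\rangle\le4$. So $\operatorname{rms}(e[t])\le18/\sqrt i$ in every period $t$ of stage $i$. For these periods, $t\le2i\ell_i\le4\max\{i,\sigma^2i^2\}$, and the claim follows. $\square$

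### 3.3 Comparison with primal recovery

The proof of (9) uses only that $g_i$ is an unbiased estimate of $z_i$ with variance at most $2$. Suppose that each stage lasts one period, in which the response $x(p_i)$ itself is implemented and $g_i$ is its reading. Then the recovered average $\bar x_t$, paired with $p_t$, has root mean square error at most $14/\sqrt t$. This is the known rate in the first row of the table. By Theorem 2, no process achieves it uniformly in $m$ for the production actually implemented.

The gap remains in (V) if only the mean error is controlled. The optimal exponent for fixed $\sigma$ is then $1/3$.

- For the lower bound, use $x^{(j)}[t]\le1$. Case (b) of Lemma 3 then gives $\sum_te[t]\ge kH/2-T/\sqrt m\ge kH/4$. As in Theorem 2, guarantees $\mathbb E\,e[t]\le\varepsilon_t$ imply $\varepsilon_T^2\sum_{t\le T}\varepsilon_t=\Omega(\sigma^2)$.
- For the upper bound, let stage $i$ last $\lceil\sqrt i\,\rceil$ periods. In one of them, chosen uniformly at random, implement $x(p_i)$ and take its reading as $g_i$. In the others, implement $\bar x_i$. By (9), the mean error is at most $18/\sqrt i=O(t^{-1/3})$, at the price of occasional jumps in production.

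Two questions remain open here. We do not know whether the exponent $1/3$ in Theorem 3 is attained. We also do not know the optimal rates in (V) if the errors are required to be independent and identically distributed.

## Appendix

**Proof of Lemma 2:**

Fix $j$, the manager's seed, and all $a_i$ with $i\ne j$. Run the same process in the $j$-th reference economy, with $u_{a_j}$ replaced by zero in the meter as well. This *reference run* does not depend on $a_j$.

A price finds at most $3\sqrt m/\theta$ resources, and group $j$ has at least $m/(4T)$ members. Since $\delta\ge1/(20T^2)$, we have

$$
\frac{12T^2}{\theta}\le\frac{69120\,T^7}{\sigma}\le m^{1/4}.
$$

Hence,

$$
\mathbb P(\text{the reference run finds }a_j\text{ by period }T)\le\frac{12T^2}{\theta\sqrt m}\le m^{-1/4}. \tag{10}
$$

Suppose that both economies receive the same prices and weights up to a period $t<\tau_j$. By Lemma 1, their productions satisfy

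$$
\|x[t]-\tilde x[t]\|\le\theta/\delta,\qquad x^{(i)}[t]=0\quad\text{for } j<i\le k. \tag{11}
$$

*Setting (V).* Couple the two runs by using the same uniform random variables in both steps of the meter. Let $D$ be the first period in which the readings differ. Prices and weights agree in all periods $t\le D$. The event

$$
B_t=\Big\{D\ge t,\ \ \tau_j>t,\ \ \sum_{r\le t}\big(x^{(j)}[r]\big)^2\le H\Big\}
$$

is determined before the reading of period $t$ is drawn.

On $B_t$, by (11), the two rounded vectors differ with conditional probability at most $(k+1)\theta/(\delta\eta)\le1/(16T)$. If they agree, the readings can differ only if coordinate $j$ is nonzero after Step 2 of the meter. By (11), this coordinate is the one treated in Step 2 whenever its rounded value $\chi$ is positive. It then survives with probability at most $2\chi^2/\sigma^2$. Since $\mathbb E\chi^2\le(x^{(j)}[t])^2+\eta^2$, we have on $B_t$:

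$$
\mathbb P(D=t\mid\text{past})\le\frac1{16T}+\frac{2\big(x^{(j)}[t]\big)^2+2\eta^2}{\sigma^2}.
$$

By the definition of $B_t$, the sum of $(x^{(j)}[t])^2$ over the periods in which $B_t$ occurs is at most $H$. Therefore,

$$
\mathbb P(D<\tau_j\le T,\ W_j\le H)\le\sum_{t=1}^T\mathbb P(B_t,\ D=t)\le\frac1{16}+\frac{2H}{\sigma^2}+\frac{2T\eta^2}{\sigma^2}\le\frac3{16}.
$$

If instead $\tau_j\le\min\{D,T\}$, then the reference run also finds $a_j$ by period $T$. By (10), this has probability at most $1/16$. Adding the two bounds proves the lemma in (V).

*Settings (G) and (G∞).* Fix $a_j$ for the moment. Regard $p[t]$, $x[t]$, $\tilde x[t]$, $\tau_j$ and $W_j$ as functions of one sequence of readings. Let $P$ and $\tilde P$ be the laws of this sequence in the true and in the reference economy. Denote the reference excess demand by $\tilde z$, and put

$$
d[t]=\frac{z(x[t])-\tilde z(\tilde x[t])}{\sigma},\qquad \tilde\xi[t]=\frac{y[t]-\tilde z(\tilde x[t])}{\sigma}.
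$$

The vector $d[t]$ is determined by the earlier readings. Under $\tilde P$, the vectors $\tilde\xi[t]$ are independent and standard Gaussian. For $t<\tau_j$, relations (3) and (11) give

$$
\sigma\|d[t]\|\le x^{(j)}[t]+\|x[t]-\tilde x[t]\|_1\le x^{(j)}[t]+\eta .
$$

Since $p[t+1]$ is determined by the first $t$ readings, $N=\min\{\tau_j,T\}-1$ is a stopping time. The event $F=\{\tau_j\le T,\ W_j\le H\}$ is determined by the first $N$ readings. On $F$,

$$
\sum_{t\le N}\|d[t]\|^2\le\frac{2H+2T\eta^2}{\sigma^2}\le\frac{\ln m}{16}+1 .
$$

For $\nu=1,2$, define

$$
\Lambda_\nu=\exp\Big(\sum_{t\le N}\big[\nu\langle d[t],\tilde\xi[t]\rangle-\tfrac{\nu^2}2\|d[t]\|^2\big]\Big).
$$

Both variables have mean one under $\tilde P$, and $\Lambda_1$ is the density of $P$ with respect to $\tilde P$ up to time $N$. Moreover, $\Lambda_1^2=\Lambda_2\exp(\sum_{t\le N}\|d[t]\|^2)$. The Cauchy–Schwarz inequality yields

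$$
P(F)^2=\big(\tilde{\mathbb E}[\Lambda_1;F]\big)^2\le\tilde P(F)\,\tilde{\mathbb E}[\Lambda_1^2;F]\le3m^{1/16}\,\tilde P(\tau_j\le T).
$$

Now average over $a_j$, and use Jensen's inequality and (10). Since $m\ge5^{28}$, we obtain $\mathbb P(F)^2\le3m^{-3/16}\le1/16$. $\square$
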